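# The Price of Long-Term Memory for Matrix Multiplicative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction on $s$ tasks that switch $k$ times among $m$ recurring hypotheses over $T$ trials. For kernel classes, Herbster, Pasteris and Tse reduce this problem to matrix multiplicative weights. They obtain regret $O(\sqrt{CT})$, where $C$ charges $m\log^3T$ for each switch, whereas their lower bound charges $\log m$. We prove that changing the reduction cannot narrow this gap. In a polynomial range of parameters, every embedding of subexponential dimension pays $\Omega(m\log^3T)$ per switch, whatever its features and prior, and even if it represents the comparators only approximately. It also pays a factor $\Omega(\log T)$ on the complexity of the hypotheses. These bounds are unconditional and tight up to constants. We then show that the charge comes from fixing the features in advance. An algorithm whose features depend on past labels, with no restriction on running time, pays $O(\log m)$ per switch. This proves the same authors' conjecture that no $\log T$ term is needed for the zero-one loss.

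## 1 Introduction

We consider a learner that serves several data streams, each of which moves among a few recurring regimes. For example, each turbine in a wind farm reports sensor readings, and the learner must predict whether a fault will follow. The right predictor depends on the operating regime. Regimes change without notice, but there are few of them and the turbines share them. We call the predictor for a regime a *mode*. A learner has *long-term memory* if it pays to learn each mode once and pays much less to recall it.

Herbster, Pasteris and Tse [1] gave the first efficient regret-bounded learner of this kind for a reproducing kernel Hilbert space (RKHS). They map each pair (instance, trial) to a matrix and run matrix multiplicative weights. Their bound exceeds their lower bound for three reasons. A matrix factorization contributes a factor $m$, their path-tree kernel on the trials contributes $\log^2T$, and the matrix entropy contributes another $\log T$.

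We show that no choice of matrices avoids any of these factors, and that they necessarily multiply. The table gives the order of each part of $C$ in a regret bound $O(\sqrt{CT})$. Here $\Gamma$ is the total complexity of the modes.

| | modes | each task | each switch |
|---|---|---|---|
| Efficient algorithm [1, Thm. 3] | $\Gamma\log T$ | $m\log^3T$ | $m\log^3T$ |
| **Best possible embedding (Corollary 4)** | $\Gamma\log T$ | $m\log T$ | $m\log^3T$ |
| Exponential-time algorithm [1] | $\Gamma$ | $\log m$ | $\log(mT/k)$ |
| **Adaptive features (Theorem 6)** | $\Gamma$ | $\log m$ | $\log m$ |
| Lower bound for all learners [1, Prop. 4] | $\Gamma$ | $\log m$ | $\log m$ |

Section 2 defines embeddings, gives two benchmark constructions and reviews related work. Section 3 presents the lower bounds, and Section 4 the algorithm with adaptive features. Section 5 discusses what remains open. All proofs are in the appendices.

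## 2 Long-Term Memory via Embeddings

We use the switching multitask model of [1]. On each of $T$ trials the environment names one of $s$ tasks and presents an instance. The learner makes a randomized prediction in $\{-1,1\}$ and then sees the label.

A *comparator* assigns a hypothesis to every trial. Its *modes* are the distinct hypotheses it uses. A *switch* is a change of hypothesis between consecutive trials of one task. The *regret* is the learner's expected number of mistakes minus the comparator's. We allow at most $m$ modes and $k$ switches, so there are at most
$$N:=s+k$$
constant segments. For a kernel $K$ with $K(x,x)\le X_K^2$, the modes must take values in $\{-1,1\}$ on the instances presented, and $\Gamma$ bounds the sum of $\|h\|_K^2X_K^2$ over the modes $h$.

For the lower bounds the instance space is $[D]$ and the hypothesis class is $\{-1,1\}^D$. With the kernel $K(x,x')=[x=x']$ this gives $\Gamma=mD$. By restriction, the lower bounds apply to every hypothesis class that shatters $D$ points. Except in Section 4, the tasks have equal length and
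$$2\le m\le\min(D,N),\qquad N\le T/2 .$$
We name a trial $t$ by its task and its position in that task. A comparator is then a function $f(x,t)\in\{-1,1\}$. We write $\mathcal F$ for the set of comparators.

### 2.1 Embeddings

The relative entropy of matrices $U\succeq0$ and $W\succ0$ is $\Delta(U,W):=\operatorname{tr}(U\ln U-U\ln W-U+W)$.

**Definition 1.** An *embedding* of dimension $d$ and slack $S$ consists of real symmetric $d\times d$ matrices: features $X_{x,t}$, a prior $W_1\succ0$, and a matrix $U_f\succeq0$ for each $f\in\mathcal F$. They must satisfy
$$\sum_t\max_{x}\big[1-f(x,t)\operatorname{tr}(U_fX_{x,t})\big]_+\le S\qquad(f\in\mathcal F).$$
The embedding is *exact* if $\operatorname{tr}(U_fX_{x,t})=f(x,t)$ always, and *diagonal* if all its matrices are diagonal. Its *cost* is $\beta\delta$, where
$$\beta:=\max_{f,x,t}\operatorname{tr}(U_fX_{x,t}^2),\qquad \delta:=\max_f\Delta(U_f,W_1).$$

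The cost governs the standard guarantee for matrix multiplicative weights: an exact embedding gives regret at most $\sqrt{\beta\delta T}$ (Theorem 5). The analysis of [1, Thm. 3] corresponds to an exact embedding of cost $O((\Gamma+Nm\log^2T)\log T)$.

Thresholds add no generality. To subtract $b_{x,t}$ from the score, append a diagonal entry equal to $-b_{x,t}/M$ in the feature and to $M$ in $U_f$ and $W_1$, with $M$ large.

Some algorithms, such as the one for finite classes in [1], maintain exponentially many weights implicitly. To cover such constructions we use a size measure that ignores repeated blocks. An embedding has *width* at most $n$ if, for each trial $t$, some orthonormal basis makes $X_{1,t},\dots,X_{D,t}$ simultaneously block diagonal with distinct blocks of total size at most $n$. Two blocks are the same if they agree for every $x$. Width never exceeds dimension.

The following benchmarks adapt the two algorithms of [1].

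**Proposition 2.**

1. There is an exact embedding of dimension at most $D+5T$ and cost
$$O\big((mD+sm+km\ln^2(T/N))\ln(D+T)\big).$$
2. For each $q\in[D]$ there is an exact diagonal embedding of width at most $D2^q+1$ and cost $O(mD+(D/q)N\ln T)$.

### 2.2 Related Work

Efficient long-term memory for experts begins with Bousquet and Warmuth [2] and was refined in [3, 4, 5]. The RKHS algorithm of [1] combines matrix exponentiated gradient [6], online matrix prediction [7, 8], and a tree kernel that originates in [9].

The closest lower bounds concern *Euclidean* embeddings [10, 11]. In particular, Forster, Schmitt and Simon [11] show that thresholds on $T$ points have squared margin complexity $\Theta(\log^2T)$. This is cited in [1] to justify the path-tree kernel for one switch, and we borrow its Hilbert-type test matrix. Hazan, Kale and Shalev-Shwartz [7] prove that their matrix decompositions are optimal when the features are the standard coordinate features. Neither result covers arbitrary matrix features and priors, or the logarithm contributed by the entropy.

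Our chain-rule argument follows lower bounds for quantum random access codes [12], whose connection with matrix multiplicative weights appears in [13]. The gap we find between matrix and diagonal embeddings is analogous to the gap between quantum and classical one-way communication [14]. Assos, Brahmbhatt and Hazan [15] give a conditional computational lower bound for long-term memory. It concerns exp-concave losses and does not address the bounds studied here.

Without memory, switching regret free of $\log T$ is known [16, 17]. Algorithm 2 takes its structure, a master weight multiplied by a local confidence, from Zheng et al. [5]. It also uses the Prod update [18], a shifted entropy as in [19], and the Gaussian change of measure from PAC-Bayesian margin bounds [20].

### 2.3 Preliminaries

We write $[n]=\{1,\dots,n\}$, $[a]_+=\max(a,0)$, and $[P]\in\{0,1\}$ for the truth value of $P$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The symbols $\gtrsim$ and $\lesssim$ hide positive absolute constants. For $A,B>0$ let
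$$\varphi(A,B):=A\ln(1+B/A).$$
This function increases in both arguments and is homogeneous of degree one. It satisfies $\min(A,B)\ln2\le\varphi(A,B)\le\min(B,\sqrt{AB})$.

We use two published facts about independent uniform signs.

* **(F1)** [21, Thm. 4.1] If $M_i$ are symmetric $n\times n$ matrices with $\sum_iM_i^2\preceq I$, then $\Pr(\|\sum_i\xi_iM_i\|\ge a)\le2ne^{-a^2/2}$.
* **(F2)** [22, Sec. 4.4] A $p\times D$ matrix $H$ of such signs has $\mathbb E\|H\|^2\lesssim p+D$.

## 3 Fixed Features

Our main result bounds the cost of every embedding.

**Theorem 3.** Consider an embedding of dimension $d$, width $n$ and slack $S\le T/16$. Put
$$B:=\frac{D}{\ln(nD)},\qquad L:=\ln\Big(e+\frac TN\cdot\frac{k}{k+S}\Big),$$
with $L:=1$ if $k=0$. Then
$$\beta\delta\ \gtrsim\ mD\,\ln\Big(2+\frac{N}{m\ln(dT)}\Big)+N\,\varphi(m,B)+k\,\varphi(mL^2,B).\tag{1}$$
If the embedding is diagonal, then also $\beta\delta\gtrsim NB$.

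To see where the factors come from, reveal a random comparator one short piece at a time. Each piece moves the conditional mean of $U_f$, and the relative entropies of these moves add up.

A move among eigendirections of similar weight behaves like a diagonal one, and pays about $B$ to describe the mode afresh. The cheap alternative is to rotate a heavy eigendirection toward a much lighter one. To first order this is a Euclidean embedding of the pair (mode, switch time), so it pays their squared margin complexity $mL^2$. Relative entropy then multiplies this by the logarithm of the ratio of the two weights.

For fixed $\varepsilon\in(0,1)$, say that the parameters are in the *$\varepsilon$-range* if $T$ is sufficiently large and
$$\min(D,N)\ge mT^{\varepsilon},\qquad m(D+N)\le T^{1-\varepsilon}.$$
The first condition says that the modes are complex and recur often. The second ensures that the regret bound of [1] is sublinear. Let
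$$C^*:=(\Gamma+sm+km\ln^2T)\ln T,\qquad\Gamma=mD .$$

**Corollary 4.** In the $\varepsilon$-range, every embedding of dimension at most $\exp(T^{\varepsilon/2})$ and slack at most $T^{1-\varepsilon/3}$ has cost $\Omega_\varepsilon(C^*)$. An exact embedding of dimension $O(T)$ has cost $O(C^*)$.

When $k\ge s$, which includes every single-task problem with a switch, $\sqrt{C^*T}$ has the order of the bound in [1, Thm. 3]. That bound is therefore optimal for its method up to a constant. When $s\gg k$, the only possible gain is to remove $\log^2T$ from the charge per task.

Theorem 3 also covers larger embeddings. Together with Proposition 2, it shows that for $4D^2\le n\le2^D$ the least cost of an exact embedding of width $n$ is
$$mD+N\min\Big(m,\frac{D}{\ln n}\Big),$$
up to factors polylogarithmic in $DT$. So at every width one of the two benchmarks is nearly optimal. A diagonal embedding of polynomial width pays $\Omega(D/\log(DT))$ on every segment, nearly the price of learning the mode again.

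One may ask whether a learner could do well without representing the comparators at all. We answer this for the following constrained form of matrix multiplicative weights.

> **Algorithm 1** (matrix multiplicative weights with fixed features)
>
> **Parameters:** features $X_{x,t}$; prior $W_1\succ0$; rate $\eta>0$; a compact convex set $\mathcal K$ of positive semidefinite matrices that contains a positive definite one. Every $W\in\mathcal K$ satisfies $|\operatorname{tr}(WX_{x,t})|\le1$ and $\operatorname{tr}(WX_{x,t}^2)\le\beta$.
>
> **For** $\tau=1,\dots,T$:
> * Receive the task and instance. Let $X^\tau$ be the corresponding feature.
> * Let $W^\tau$ maximize $\sum_{\upsilon<\tau}y^\upsilon\operatorname{tr}(WX^\upsilon)-\Delta(W,W_1)/\eta$ over $W\in\mathcal K$.
> * Predict a random sign with mean $\operatorname{tr}(W^\tau X^\tau)$.
> * Receive $y^\tau$.

**Theorem 5.** Fix any order of the tasks. Let $R$ be the regret of Algorithm 1, maximized over data sequences and comparators.

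1. If $\mathcal K$ contains the matrices $U_f$ of an exact embedding with these features and this prior, then $R\le\frac12(\delta/\eta+\eta\beta T)$. The best rate gives $R\le\sqrt{\beta\delta T}$.
2. In the $\varepsilon$-range, every choice of parameters in dimension at most $\exp(T^{\varepsilon/2})$ satisfies
$$R+\eta\beta T=\Omega_\varepsilon\big(\sqrt{C^*T}\big).$$

To prove a bound of $o(\sqrt{C^*T})$ from part 1, one must choose $\eta\beta T=o(\sqrt{C^*T})$. Part 2 says that the algorithm's actual regret is then $\Omega_\varepsilon(\sqrt{C^*T})$.

## 4 Adaptive Features

In this section the kernel and the task lengths are arbitrary, and $m\ge2$. We replace the fixed representation of time by a confidence that is learned from the labels.

Given instances $x^1,x^2,\dots$, let $\zeta=(\zeta_1,\zeta_2,\dots)$ be a centered Gaussian sequence with
$$\operatorname{Var}\zeta_\tau=2,\qquad\operatorname{Cov}(\zeta_\tau,\zeta_\upsilon)=K(x^\tau,x^\upsilon)/X_K^2\quad(\tau\ne\upsilon).$$
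Put $\vartheta:=\Pr(|\zeta_1|<1)>1/2$ and $a_\tau:=\operatorname{sign}(\zeta_\tau)/\vartheta$.

Each outcome of $\zeta$ acts as an expert that predicts $a_\tau$. It has a global weight $w$ and a confidence $u_i$ for each task. These are functions of $\zeta$, and the algorithm integrates over $\zeta$. On trial $\tau$ it needs only the law of $\zeta_1,\dots,\zeta_\tau$, so it is online.

> **Algorithm 2** (Gaussian experts with local confidences)
>
> **Parameters:** $K$, $X_K^2$, $m$, $\eta$.
>
> **Initialization:** $w\leftarrow1$ and $u_1,\dots,u_s\leftarrow0$.
>
> **For** $\tau=1,\dots,T$:
> * Receive task $i$ and instance $x^\tau$. Set $u^\tau\leftarrow u_i$ and $\bar y^\tau\leftarrow m\,\mathbb E_\zeta[w\,u^\tau a_\tau]$.
> * Predict a random sign whose mean is $\bar y^\tau$ clipped to $[-1,1]$.
> * Receive $y^\tau$. Set $g_\tau\leftarrow y^\tau[y^\tau\bar y^\tau<1]$ and $r_\tau\leftarrow g_\tau a_\tau-4\eta$.
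> * Set $w\leftarrow w(1+\eta g_\tau u^\tau a_\tau)$.
> * Set $u_i\leftarrow u^\tau+\eta r_\tau(u^\tau+1/m)$, clipped to $[0,1]$.

**Theorem 6.** Let $C:=\Gamma+(s+k)\ln m$ and $\eta:=\min(1/8,\sqrt{C/(6T)})$. On every data sequence, Algorithm 2 has regret at most $8\sqrt{CT}$ against every comparator with at most $m$ modes, at most $k$ switches and complexity at most $\Gamma$.

This matches the lower bound of [1, Prop. 4] and proves the conjecture stated after it. For a concrete comparison, take one task, two modes and $k=D=\sqrt T$. Algorithm 2 has regret $O(\sqrt{kT})$. The best guarantee from an embedding of polynomial dimension is $\Theta(\sqrt{kT\log^3T})$.

## 5 Discussion

Both RKHS bounds of [1] are tight, in different senses. The lower bound is the minimax rate. For $k\ge s$ in the $\varepsilon$-range, the upper bound is the best guarantee that fixed matrix features can give.

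Theorem 3 concerns representations and is not a lower bound on running time. Theorem 5 bounds actual regret only for Algorithm 1, and only at rates small enough for the standard analysis to promise an improvement. We do not determine the actual regret at larger rates, or that of the unprojected update in [1]. We also do not claim that Algorithm 2 runs in polynomial time. Finally, logarithmic gaps remain when $\ln n$ is close to $D/m$ or larger. What is the exact cost there?

## A Proofs for Section 3

Section A.1 bounds how far a linear test can move for a given relative entropy. Section A.2 adds these bounds along a filtration. Section A.3 constructs the tests and proves Theorem 3. Sections A.4 and A.5 derive Corollary 4 and Theorem 5.

### A.1 Relative Entropy and Linear Tests

The first lemma is standard.

**Lemma 7.** Let $\rho\succeq0$ and $\sigma\succ0$. Then $\|\sqrt\rho-\sqrt\sigma\|_F^2\le\Delta(\rho,\sigma)$. If $Y$ is symmetric and $\operatorname{tr}(\rho Y^2),\operatorname{tr}(\sigma Y^2)\le\beta$, then
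$$\big(\operatorname{tr}((\rho-\sigma)Y)\big)^2\le4\beta\,\Delta(\rho,\sigma).$$

*Proof.* Expand both sides of the first claim in the eigenbases of $\rho$ and $\sigma$. Each becomes a sum over pairs of eigenvalues $(\mu,\lambda)$, weighted by the squared inner product of the eigenvectors. Termwise, $(\sqrt\mu-\sqrt\lambda)^2\le\mu\ln(\mu/\lambda)-\mu+\lambda$.

For the second claim, apply Cauchy–Schwarz to
$$\operatorname{tr}((\rho-\sigma)Y)=\operatorname{tr}\big((\sqrt\rho-\sqrt\sigma)\,Y(\sqrt\rho+\sqrt\sigma)\big).\qquad∎$$

Say that $V\succeq0$ *controls* a symmetric matrix $Y$ if
$$(\psi^\top Y\psi)^2\le\|\psi\|^2\,\psi^\top V\psi\quad\text{for every vector }\psi .$$
Then $a^2V$ controls $aY$ for all real $a$. By Cauchy–Schwarz, control is preserved by convex combinations and by direct sums of pairs $(Y,V)$.

The next lemma is the main step. Its point is that the term involving $Y^2$ is evaluated only at $\sigma$ and is divided by $\ln\Lambda$.

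**Lemma 8.** Let $\rho,\sigma\succ0$, let $V$ control $Y$, and let $\Lambda\ge3$. Then
$$\big(\operatorname{tr}((\rho-\sigma)Y)\big)^2\le24\,\Delta(\rho,\sigma)\left(\frac{\operatorname{tr}(\sigma Y^2)}{\ln\Lambda}+\Lambda\operatorname{tr}((\rho+\sigma)V)\right).$$
If $\sigma$ and $Y$ are diagonal, the first term in the bracket may be omitted.

*Proof.* Write $\Delta=\Delta(\rho,\sigma)$, and work in a basis where $\sigma=\operatorname{diag}(\lambda_a)$. Let
$$G:=\sigma^{-1/2}(\sigma^{1/2}\rho\,\sigma^{1/2})^{1/2}\sigma^{-1/2}$$
be the Bures–Wasserstein transport map [23]. It is symmetric and satisfies $G\sigma G=\rho$. With $J:=G-I$ we have
$$\operatorname{tr}((\rho-\sigma)Y)=\sum_{a,b}(\lambda_a+\lambda_b)J_{ab}Y_{ab}+\operatorname{tr}(J\sigma JY).\tag{2}$$
We need three estimates.

First, $\operatorname{tr}(G\sigma)$ is the trace norm of $\sqrt\rho\sqrt\sigma$, so it is at least $\operatorname{tr}(\sqrt\rho\sqrt\sigma)$. Lemma 7 gives
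$$\tfrac12\sum_{a,b}(\lambda_a+\lambda_b)J_{ab}^2=\operatorname{tr}(J\sigma J)=\operatorname{tr}\rho+\operatorname{tr}\sigma-2\operatorname{tr}(G\sigma)\le\Delta.\tag{3}$$

Second, $\rho':=\sigma^{1/2}G^2\sigma^{1/2}$ has the same eigenvalues as $\rho=G\sigma G$. Their diagonal entries are $\rho'_{aa}=\lambda_a\sum_bG_{ab}^2$ and $\rho_{aa}=\sum_b\lambda_bG_{ab}^2$. Since $\Delta(\rho',\sigma)\ge0$,
$$\Delta\ge\Delta-\Delta(\rho',\sigma)=\sum_a(\rho'_{aa}-\rho_{aa})\ln\lambda_a=\tfrac12\sum_{a,b}J_{ab}^2(\lambda_a-\lambda_b)\ln\frac{\lambda_a}{\lambda_b}.\tag{4}$$

Third, let $P$ be an orthogonal projection. Take an orthonormal basis $(\psi_i)$ of its range consisting of eigenvectors of $PYP$. Then
$$\|PYP\|_F^2=\sum_i(\psi_i^\top Y\psi_i)^2\le\operatorname{tr}(PV).$$
Apply this to the projection onto the coordinates with $\lambda_a>u$, and integrate over $u>0$. This gives
$$\sum_{a,b}\min(\lambda_a,\lambda_b)Y_{ab}^2\le\operatorname{tr}(\sigma V).\tag{5}$$

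Call $(a,b)$ *far* if $\max(\lambda_a,\lambda_b)>\Lambda\min(\lambda_a,\lambda_b)$, and *near* otherwise. We bound the three parts of (2) by Cauchy–Schwarz.

* **Far pairs.** Here $|\lambda_a-\lambda_b|\ge(\lambda_a+\lambda_b)/2$. So (4) gives $\sum_{\rm far}(\lambda_a+\lambda_b)J_{ab}^2\le4\Delta/\ln\Lambda$. Also $\sum_{a,b}(\lambda_a+\lambda_b)Y_{ab}^2=2\operatorname{tr}(\sigma Y^2)$. The square of this part is at most $8\Delta\operatorname{tr}(\sigma Y^2)/\ln\Lambda$. In the diagonal case this part is zero.
* **Near pairs.** Here $\lambda_a+\lambda_b\le2\Lambda\min(\lambda_a,\lambda_b)$. By (3) and (5), the square of this part is at most $4\Lambda\Delta\operatorname{tr}(\sigma V)$.
* **The last term.** Put $M:=J\sigma J\succeq0$. Applying control to the eigenvectors of $M$ gives $\operatorname{tr}(MY)^2\le\operatorname{tr}(M)\operatorname{tr}(MV)$. Moreover $2(\rho+\sigma)-M=(G+I)\sigma(G+I)\succeq0$. By (3), the square of this part is at most $2\Delta\operatorname{tr}((\rho+\sigma)V)$.

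The lemma follows from $(x+y+z)^2\le3(x^2+y^2+z^2)$. ∎

Random signed sums are controlled by their variance, up to a logarithm.

**Lemma 9.** Let $M_1,\dots,M_r$ be symmetric $n\times n$ matrices. Put $V=\sum_iM_i^2$ and $Y=\sum_i\xi_iM_i$, with independent uniform signs $\xi_i$. There is a number $\kappa=\kappa(\xi)$ such that $\kappa V$ controls $Y$ and $\mathbb E\kappa\lesssim\ln(2nr)$. The same holds for block diagonal matrices of any size whose distinct blocks have total size at most $n$.

*Proof.* For $a>0$ put $Q_a:=(aI+V/a)^{-1/2}$. Since $Q_a^2\preceq I/a$,
$$\sum_i(Q_aM_iQ_a)^2\preceq Q_a(V/a)Q_a\preceq I .$$
Let $\mathcal A$ be the set of $a\in\{2^j:j\in\mathbb Z\}$ for which $V$ has an eigenvalue in $[a^2/r,a^2r]$. Then $|\mathcal A|\le n(1+\log_2r)\le nr$. Let $Z$ be the largest of $2$ and the numbers $\|Q_aYQ_a\|$ for $a\in\mathcal A$. By (F1) and a union bound, $\mathbb EZ^2\lesssim\ln(2nr)$.

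We claim that for every power of two $a$ and every $\psi$,
$$|\psi^\top Y\psi|\le Z\big(a\|\psi\|^2+\psi^\top V\psi/a\big).\tag{6}$$
For $a\in\mathcal A$ this follows from the definition of $Z$.

Otherwise write $\psi=\psi_-+\psi_+$, splitting between eigenvalues of $V$ below $a^2/r$ and above $a^2r$. Every vector $\phi$ satisfies $\|Y\phi\|^2\le r\,\phi^\top V\phi$. Hence $\|Y\psi_-\|\le a\|\psi\|$, and
$$|\psi_+^\top Y\psi_+|\le\|\psi_+\|\sqrt{r\,\psi^\top V\psi}\le\psi^\top V\psi/a .$$
Now $\psi^\top Y\psi=\psi_+^\top Y\psi_++(\psi+\psi_+)^\top Y\psi_-$ gives (6).

If $\psi^\top V\psi=0$, then $Y\psi=0$. Otherwise choose $a$ in (6) between $\sqrt{\psi^\top V\psi}/\|\psi\|$ and twice that value. This shows that $\kappa=9Z^2$ works.

For the last assertion, apply the result to one copy of each distinct block. Then restrict to individual blocks and take direct sums. ∎

### A.2 Adding the Costs

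**Lemma 10.** On a finite probability space, let $U\succeq0$ be a random matrix and let $\mathcal G_0\subseteq\dots\subseteq\mathcal G_\nu$ be a filtration. Put $U_c:=\mathbb E[U\mid\mathcal G_c]$. For $c\in[\nu]$ let $Y_c,V_c$ be $\mathcal G_c$-measurable, with $V_c$ controlling $Y_c$. Suppose that

1. $\mathbb E[Y_c\mid\mathcal G_{c-1}]=0$ for each $c$, and $\sum_c\mathbb E\operatorname{tr}(UY_c)\ge\nu/2$;
2. $\mathbb E\operatorname{tr}(U_{c-1}Y_c^2)\le1/A_1$ for each $c$;
3. $\mathbb E\operatorname{tr}((U_{c-1}+U_c)V_c)\le1/A_2$ for each $c$.

Then $\mathbb E\Delta(U,W)\ge\nu\,\varphi(A_1,A_2)/576$ for every fixed $W\succ0$. If $U$ and the $Y_c$ are diagonal, then $\mathbb E\Delta(U,W)\ge\nu A_2/288$.

*Proof.* Adding a small multiple of $I$ to $U$ preserves condition 1 and changes the other quantities continuously. So we may assume $U\succ0$.

A random matrix $U'$ with mean $\bar U$ satisfies $\mathbb E\Delta(U',W)=\mathbb E\Delta(U',\bar U)+\Delta(\bar U,W)$. Applying this along the filtration gives
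$$\sum_c\mathbb E\Delta(U_c,U_{c-1})\le\mathbb E\Delta(U,W).$$
By condition 1, Lemma 8 and Cauchy–Schwarz,
$$\frac\nu2\le\sum_c\mathbb E\operatorname{tr}((U_c-U_{c-1})Y_c)\le\sqrt{24\,\mathbb E\Delta(U,W)\cdot\nu\Big(\frac1{A_1\ln\Lambda}+\frac\Lambda{A_2}\Big)}.$$
Take $\Lambda=3+\sqrt{A_2/A_1}$ and write $\varphi=\varphi(A_1,A_2)$. Then $\varphi\le2A_1\ln\Lambda$ and $\varphi\Lambda/A_2\le4$. So the bracket is at most $6/\varphi$, which proves the first claim. In the diagonal case, omit the first term of the bracket and take $\Lambda=3$. ∎

### A.3 Proof of Theorem 3

Cut the tasks into $N$ intervals, called *cells*, giving each task $\lfloor N/s\rfloor$ or $\lceil N/s\rceil$ of them. We can make every cell contain at least
$$v:=\lfloor T/(2N)\rfloor\ge T/(4N)$$
trials, because $\lceil N/s\rceil v\le T/s$. Number the cells task by task.

Let $p:=\lfloor m/2\rfloor$, and let $H$ be a uniformly random $p\times D$ sign matrix with rows $h_1,\dots,h_p$. Our comparators use only the modes $\pm h_j$. A trial with no assigned mode repeats the mode of the previous trial of its task, or uses $h_1$ if there is none.

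We apply Lemma 10 to $U=U_f$ for a random $f$, with $W=W_1$. Every conditional mean $U_c$ is an average of matrices $U_f$, so $\|X_{x,t}U_c^{1/2}\|_F^2\le\beta$. By convexity, the same bound holds for any signed average of features.

**Weights for a switch.** For $\ell\ge1$ consider the $\ell\times\ell$ matrix with entries $1/(a-\theta-\frac12)$, where $\theta$ indexes rows and $a$ indexes columns. The numbers $1/(j-\frac12)$, $j\in\mathbb Z$, are the Fourier coefficients of $\omega\mapsto\pi\mathrm ie^{\mathrm i\omega/2}$ on $[0,2\pi)$. Hence this Toeplitz matrix has norm at most $\pi$.

Each row has $\ell_1$ norm at least $\sum_{j=1}^\ell1/(j-\frac12)\ge\ln(2\ell+1)$. Divide each row by its $\ell_1$ norm and call the result $\mu$. Then
$$\sum_a|\mu_{\theta a}|=1,\qquad\|\mu\|\le\frac\pi{\ln(2\ell+1)},\tag{7}$$
and each row changes sign at most once.

**Recalling the modes.** Take positive integers $\nu\le N$, $\ell$ and $u$ with $\ell u\le v$ and $S\le\nu u/2$. In each of the first $\nu$ cells, divide the first $\ell u$ trials into $\ell$ consecutive runs of length $u$.

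For each such cell $c$, draw $(j,\theta,\xi)\in[p]\times[\ell]\times\{-1,1\}$ uniformly, independently of $H$ and of the other cells. Give run $a$ the mode $\xi\operatorname{sign}(\mu_{\theta a})h_j$. Suppose for now that this always yields at most $k$ switches.

Let $\mathcal G_c$ be generated by $H$ and the draws for cells $1,\dots,c$. Let $\bar X_{x,a}$ be the average of $X_{x,t}$ over run $a$ of cell $c$, and define
$$Y_c:=\frac\xi D\sum_{x,a}h_j(x)\,\mu_{\theta a}\,\bar X_{x,a}.$$
We check the three conditions of Lemma 10.

1. The sign $\xi$ makes $Y_c$ conditionally centered. Moreover $\operatorname{tr}(U_fY_c)$ is a weighted average of the margins $f(x,t)\operatorname{tr}(U_fX_{x,t})$, in which each trial has total weight at most $1/u$. The cells are disjoint, so $\sum_c\operatorname{tr}(U_fY_c)\ge\nu-S/u\ge\nu/2$.

2. Condition on $\mathcal G_{c-1}$, which fixes $H$ and $U_{c-1}$. Apply the operator $H\otimes\mu$ to the $D\ell$ matrices $\bar X_{x,a}U_{c-1}^{1/2}$, regarded as vectors. Averaging over $(j,\theta)$ gives
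$$\mathbb E\big[\operatorname{tr}(U_{c-1}Y_c^2)\mid\mathcal G_{c-1}\big]\le\frac{\|H\|^2\|\mu\|^2}{p\ell D^2}\cdot D\ell\beta .$$
By (F2), (7) and $m\le D$, the expectation of this is $\lesssim\beta/(m\ln^2(2\ell+1))$.

3. For each $j$ and $t$, Lemma 9 gives a function $\kappa_{j,t}$ of $H$ with $\mathbb E\kappa_{j,t}\lesssim\ln(nD)$, such that
$$\frac{\kappa_{j,t}}{D^2}\sum_xX_{x,t}^2\quad\text{controls}\quad\pm\frac1D\sum_xh_j(x)X_{x,t}.$$
The test $Y_c$ is a convex combination of matrices on the right. Let $V_c$ be the same combination of those on the left. Then $\operatorname{tr}((U_{c-1}+U_c)V_c)$ is at most $2\beta/D$ times a weighted average of the $\kappa_{j,t}$. The index $j$ and the weights are independent of $H$, so the expectation is $\lesssim\beta/B$.

Lemma 10 and the homogeneity of $\varphi$ now give
$$\beta\delta\gtrsim\nu\,\varphi\big(m\ln^2(2\ell+1),B\big),\tag{8}$$
and $\beta\delta\gtrsim\nu B$ in the diagonal case. We use this twice.

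First take $\nu=N$, $\ell=1$ and $u=v$. Then $S\le T/16\le\nu u/2$. Switches occur only between cells of one task, so there are at most $N-s=k$. This proves the bound by the second term of (1), and the diagonal claim.

Next, for $k\ge1$, take $\nu=\lceil k/2\rceil$, $u=\lfloor4S/k\rfloor+1$ and $\ell=\lfloor v/u\rfloor$. Then $S\le\nu u/2$, there are at most $2\nu-1\le k$ switches, and
$$\frac vu\ge\frac1{16}\cdot\frac TN\cdot\frac k{k+S}.$$
If $\ell\ge1$, then $\ln(2\ell+1)\gtrsim L$, and (8) gives the third term of (1). If $\ell=0$, then $L\le3$, and the third term is at most nine times the second.

**Learning the modes.** We now reveal the assignment first and the modes afterwards. Let $r:=\lfloor N/p\rfloor\ge N/(2p)\ge N/m$. Split the first $pr$ cells into $p$ groups of $r$ cells. Give each cell $c$ of group $j$ the mode $\xi_ch_j$, with independent uniform signs $\xi_c$. There are again at most $k$ switches.

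Let $\mathcal G_0$ be generated by these signs, and reveal the $\nu=pD$ entries of $H$ one at a time. When $h_j(x)$ is revealed, use the test
$$Y_{j,x}:=\frac{h_j(x)}r\sum_{c\in\text{group }j}\xi_c\,\bar X_{x,c},$$
where $\bar X_{x,c}$ averages $X_{x,t}$ over the first $v$ trials of cell $c$.

The tests are conditionally centered. Since $prv\ge T/8\ge2S$,
$$\sum_{j,x}\operatorname{tr}(U_fY_{j,x})\ge pD-\frac{DS}{rv}\ge\frac\nu2 .$$
Each test is a signed average of features, so condition 2 holds with $1/A_1=\beta$. Apply Lemma 9 to the signs $\xi_c$ and the $d\times d$ matrices $\bar X_{x,c}$. This gives condition 3 with $1/A_2\lesssim\beta\ln(dT)/r$. Therefore
$$\beta\delta\gtrsim mD\ln\Big(1+\frac N{m\ln(dT)}\Big).$$

For these tests we may also use Lemma 7 in place of Lemma 8 in the proof of Lemma 10. That gives $\nu/2\le\sqrt{4\beta\delta\nu}$, so $\beta\delta\gtrsim mD$. The last two bounds give the first term of (1).

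Each of the three terms is thus $\lesssim\beta\delta$, and so is their sum. ∎

### A.4 Proof of Corollary 4

The upper bound is part 1 of Proposition 2.

For the lower bound, $n\le d$ and $D\le T$. Hence both $B/m$ and $N/(m\ln(dT))$ are at least $T^{\varepsilon/2}/2$ for large $T$. Since $L\lesssim\ln T$, Theorem 3 gives
$$\beta\delta=\Omega_\varepsilon\big((mD+Nm+kmL^2)\ln T\big).$$
If $k\ln^2T\le N$, this is already $\Omega_\varepsilon(C^*)$. Otherwise $k,S\le T^{1-\varepsilon/3}$ implies
$$\frac TN\cdot\frac k{k+S}\ge\frac{T^{\varepsilon/3}}{2\ln^2T},$$
so $L=\Omega_\varepsilon(\ln T)$. ∎

### A.5 Proof of Theorem 5

Write $z=(x,t)$, and let $\bar y(W)$ be the vector of scores $\operatorname{tr}(WX_z)$. For a real vector $\mathbf y$ indexed by $z$, put
$$F_{\mathbf y}(W):=\langle\mathbf y,\bar y(W)\rangle-\Delta(W,W_1)/\eta,\qquad\Phi(\mathbf y):=\max_{W\in\mathcal K}F_{\mathbf y}(W).$$
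The maximizer $W_{\mathbf y}$ is positive definite, because $\mathcal K$ contains a positive definite matrix and the entropy has infinite slope at singular ones. First-order optimality gives
$$F_{\mathbf y}(U)\le\Phi(\mathbf y)-\Delta(U,W_{\mathbf y})/\eta\qquad(U\in\mathcal K).\tag{9}$$
By Lemma 7, $\|\bar y(U)-\bar y(W_{\mathbf y})\|_\infty\le2\sqrt{\beta\Delta(U,W_{\mathbf y})}$. Combining this with (9) and maximizing over $U$ gives, for every $\mathbf y'$,
$$0\le\Phi(\mathbf y+\mathbf y')-\Phi(\mathbf y)-\langle\mathbf y',\bar y(W_{\mathbf y})\rangle\le\eta\beta\|\mathbf y'\|_1^2.\tag{10}$$

Encode a data sequence by the vector $\mathbf y$ that holds the label at each presented pair $(x,t)$ and zero elsewhere. Let $\gamma:=\sum_\tau y^\tau\operatorname{tr}(W^\tau X^\tau)$. The regret against $f$ is $\frac12(\langle\mathbf y,f\rangle-\gamma)$. Summing (10) over the trials gives
$$\gamma\le\Phi(\mathbf y)-\Phi(\mathbf 0)\le\gamma+\eta\beta T.\tag{11}$$

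*Part 1.* We have $\Phi(\mathbf 0)\le0$ and $\Phi(\mathbf y)\ge F_{\mathbf y}(U_f)\ge\langle\mathbf y,f\rangle-\delta/\eta$. The right-hand inequality in (11) gives the claim.

Every exact embedding admits a suitable $\mathcal K$. Impose the two constraints of Algorithm 1 and the bound $\operatorname{tr}W\le\max_f\operatorname{tr}U_f$. The resulting set contains each $U_f$ and a small multiple of $I$.

*Part 2.* Uniformly random labels show that $R\ge0$. Data sequences are exactly the vertices of
$$P:=\Big\{\mathbf y:\ \sum_x|\mathbf y_{x,t}|\le1\text{ for every }t\Big\}.$$
Fix $f\in\mathcal F$. By (11), every vertex satisfies $\Phi(\mathbf y)-\Phi(\mathbf 0)\ge\langle\mathbf y,f\rangle-2R$.

Any point of $P$ is the mean of a random vertex with independent components for different trials. Replace the mean by the random vertex one trial at a time. Each increment is conditionally centered and has $\ell_1$ norm at most $2$. By (10), it raises the expectation of $\Phi$ by at most $4\eta\beta$. Hence
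$$\Phi(\mathbf y)-\Phi(\mathbf 0)\ge\langle\mathbf y,f\rangle-R'\quad\text{for all }\mathbf y\in P,\qquad R':=2R+4\eta\beta T .$$

The function $F_{\mathbf y}(U)-\langle\mathbf y,f\rangle$ is continuous, affine in $\mathbf y$ and concave in $U$. By the minimax theorem, a single $U_f\in\mathcal K$ satisfies $F_{\mathbf y}(U_f)-\Phi(\mathbf 0)\ge\langle\mathbf y,f\rangle-R'$ for all $\mathbf y\in P$. Minimizing over $P$ and using (9) at $\mathbf 0$ gives
$$\sum_t\max_x\big|\operatorname{tr}(U_fX_{x,t})-f(x,t)\big|+\Delta(U_f,W_{\mathbf 0})/\eta\le R'.$$

The matrices $U_f$ therefore form an embedding with prior $W_{\mathbf 0}$, slack $R'$ and cost at most $\beta\eta R'\le R'^2/(4T)$. If $R'\ge\sqrt{C^*T}$, we are done. Otherwise $R'\le T^{1-\varepsilon/3}$ for large $T$, and Corollary 4 gives $R'^2=\Omega_\varepsilon(C^*T)$. ∎

## B Proofs for Section 4

We prove Theorem 6 in three steps. The confidences track the trials on which a mode is active. A Gaussian shift turns the experts into that mode. Summing over modes then bounds the regret.

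If $\sqrt{C/(6T)}>1/8$, the claimed bound exceeds $T$. So assume $\eta=\sqrt{C/(6T)}\le1/8$. Fix the data sequence. The numbers $\bar y^\tau$ and $g_\tau$ are then constants, independent of $\zeta$.

We have $|a_\tau|\le2$, $r_\tau^2\le7$ and $|\eta r_\tau|\le1/2$. We use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. Since $(u^\tau)^2\le u^\tau$, the final weight satisfies
$$\ln w\ge\eta\sum_\tau u^\tau r_\tau.\tag{12}$$
The definition of $\bar y^\tau$ gives
$$m(\mathbb Ew-1)=\eta\sum_\tau g_\tau\bar y^\tau.\tag{13}$$

**Tracking one mode.** Let $h_1,\dots,h_m$ be the modes, padded if necessary with copies of the zero function that are never active. Fix $j$, and let $c_\tau\in\{0,1\}$ indicate that $h_j$ is active on trial $\tau$. Suppose it is active on $T_j$ trials that form $N_j$ segments.

For $c\in\{0,1\}$ and $u\in[0,1]$, let $\Psi_c(u):=\Delta(c+\frac1m,u+\frac1m)$ be the scalar relative entropy. Before clipping, the update multiplies $u+\frac1m$ by $1+\eta r_\tau$. Clipping moves $u$ toward $c$, so it cannot increase $\Psi_c$. Hence trial $\tau$ increases $\Psi_c(u_i)$ by at most
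$$\eta r_\tau\big(u^\tau+\tfrac1m\big)-\big(c+\tfrac1m\big)\ln(1+\eta r_\tau)\le\eta r_\tau(u^\tau-c)+7\eta^2\big(c+\tfrac1m\big).$$

Sum this over each maximal run of constant $c_\tau$ within a task, using $\Psi_c\ge0$ at the end of the run. A run of ones starts with $\Psi_1\le(1+\frac1m)\ln(m+1)-1$. A run of zeros either opens a task, where $\Psi_0=0$, or follows a run of ones and starts with $\Psi_0\le1$. Since $(1+\frac1m)\ln(m+1)\le3\ln m$,
$$\eta\sum_\tau r_\tau(c_\tau-u^\tau)\le3N_j\ln m+7\eta^2(T_j+T/m).$$
Together with (12), this shows that for every $\zeta$,
$$\ln w\ge\eta\sum_\tau c_\tau g_\tau a_\tau-3N_j\ln m-\eta^2(11T_j+7T/m).\tag{14}$$

**Changing the measure.** Put $\mathbf h:=(h_j(x^\tau))_{\tau\le T}$, and let $Q$ be the law of $\zeta+\mathbf h$. Whenever $c_\tau=1$ we have $h_j(x^\tau)=\pm1$, and the choice of $\vartheta$ gives $\mathbb E_Qa_\tau=h_j(x^\tau)$.

Let $\Sigma$ be the covariance of $\zeta$ and $\mathbf K$ the Gram matrix of the instances. Then $\Sigma\succeq I+\mathbf K/X_K^2$. For every vector $b$, the reproducing property gives
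$$(b^\top\mathbf h)^2\le\|h_j\|_K^2\,b^\top\mathbf Kb\le\|h_j\|_K^2X_K^2\,b^\top\Sigma b .$$
So the Kullback–Leibler divergence of $Q$ from the law of $\zeta$ is $\frac12\mathbf h^\top\Sigma^{-1}\mathbf h\le\frac12\|h_j\|_K^2X_K^2$. By Jensen's inequality,
$$\mathbb E_Q\ln w\le\tfrac12\|h_j\|_K^2X_K^2+\ln\mathbb Ew\le\tfrac12\|h_j\|_K^2X_K^2+\mathbb Ew-1.\tag{15}$$

**Summing over modes.** Take the expectation of (14) under $Q$, apply (15), sum over $j$, and use (13). Writing $h^\tau$ for the active mode, we obtain
$$\sum_\tau g_\tau\big(h^\tau(x^\tau)-\bar y^\tau\big)\le\frac{\Gamma/2+3N\ln m}{\eta}+18\eta T\le6\sqrt{6CT}.$$

Twice the regret on trial $\tau$ equals $y^\tau(h^\tau(x^\tau)-\operatorname{clip}\bar y^\tau)$. If $y^\tau\bar y^\tau\ge1$, this is at most $0$ and $g_\tau=0$. Otherwise $g_\tau=y^\tau$ and $y^\tau\operatorname{clip}\bar y^\tau\ge y^\tau\bar y^\tau$. In both cases it is at most $g_\tau(h^\tau(x^\tau)-\bar y^\tau)$. The regret is therefore at most $3\sqrt{6CT}\le8\sqrt{CT}$. ∎

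## C Proofs for Section 2

We prove Proposition 2. The constructions follow [1, 9] and [1, 3], respectively.

### C.1 The Matrix Embedding

Let $L_0:=\lceil\log_2(T/N)\rceil+1$. For each level $0\le i<L_0$, partition every task into consecutive intervals of length $2^i$, the last possibly shorter. Take one orthonormal basis vector for each instance, each task, and each interval at each level. The dimension is $d\le D+5T$. For a trial $t$ define the unit vector
$$b_t:=\frac{e_{\text{task}(t)}}{\sqrt2}+\frac1{\sqrt{2L_0}}\sum_{I\ni t}e_I .$$

Fix a comparator with modes $h_j$. The tasks that contain a switch have at most $2k$ segments and at most $\min(s,k)T/s\le2kT/N$ trials in total. Each of these segments is a disjoint union of full top-level intervals and at most $2L_0$ others. A full top-level interval has at least $T/N$ trials. So at most $2k+4kL_0\le6kL_0$ intervals are used.

Let $c_j$ be the sum of $\sqrt{2L_0}\,e_I$ over the intervals used for mode $j$, plus $\sqrt2\,e_{\text{task}}$ over the switch-free tasks with that mode. Then $\langle c_j,b_t\rangle$ indicates whether $h_j$ is active at $t$, and $\sum_j\|c_j\|^2\le2s+12kL_0^2$. Define
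$$X_{x,t}:=\frac{e_xb_t^\top+b_te_x^\top}{2\sqrt m},\qquad U_f:=\sum_j(h_j+\sqrt m\,c_j)(h_j+\sqrt m\,c_j)^\top,$$
where $h_j$ is regarded as a vector on the instance coordinates.

The embedding is exact. Since $X_{x,t}^2=(e_xe_x^\top+b_tb_t^\top)/(4m)$, we have $\beta\le1/2$. Also $\operatorname{tr}U_f\le M:=m(D+2s+12kL_0^2)$. The prior $W_1=(M/d)I$ gives $\delta\le M\ln d$, which proves part 1. ∎

### C.2 The Diagonal Embedding

Partition $[D]$ into $\lceil D/q\rceil$ parts of size at most $q$. Use one coordinate for each triple $(P,g,A)$, where $P$ is a part, $g\in\{-1,1\}^P$, and $A$ is a set of trials. The corresponding entry of $X_{x,t}$ is $g(x)$ if $x\in P$ and $t\in A$, and zero otherwise. For fixed $t$, at most $D2^q+1$ distinct functions of $x$ occur, which bounds the width.

List the trials task by task. Let $\pi$ be the law of the random set whose indicator starts at zero and flips before each trial with probability $1/T$. Give $(P,g,A)$ prior weight $2^{-|P|}\pi(A)$.

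For a comparator, let $A_j$ be the set of trials with mode $h_j$. Let $U_f$ have a one at each coordinate $(P,h_j|_P,A_j)$ and zeros elsewhere. This embedding is exact, and $\beta=1$.

If $A_j$ consists of $N_j$ segments, then $\ln(1/\pi(A_j))\le2N_j\ln T+2$. Summing over parts and modes gives
$$\delta\le mD+\lceil D/q\rceil(2N\ln T+m+1).$$
Since $m\le N$, this proves part 2. ∎
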